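# Computing repair plans with inspection under independent component failures: a faster exact algorithm and an approximation scheme for any branching factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivas studied the repair of a hierarchical system that works if and only if all its components work, when failures are independent and each component is either inspected or replaced without inspection. His algorithm finds the optimal hierarchical plan in $O(n2^k k\log k)$ operations, for $n$ components and branching factor $k$. In the same model, we reduce this to $O(1.75^k n)$. We then remove the exponential dependence on $k$ at an arbitrarily small loss. A plan within a factor $1+\varepsilon$ of optimal can be found in $O(n\log k)+n\,2^{O(\varepsilon^{-1/3}\log^2(2/\varepsilon))}$ operations, whatever the depth of the hierarchy. For unbounded $k$, we show that the exact problem is NP-hard and has no fully polynomial approximation scheme unless P = NP. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent $1/3$ cannot be lowered.

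## 1 INTRODUCTION

A technician facing a faulty system must decide in which order to visit its parts. She must also decide which parts are worth testing and which should simply be exchanged. The decisions interact, because the value of a test depends on how likely the part is to be broken by the time it is reached.

[Srinivas, 1995] treats this problem for systems in which failures are independent and any failure disables the system. Once the set of inspected components is fixed, sorting gives the best order. The set itself is found by trying every possibility. Repeating this at each node of a hierarchy with $n$ nodes and branching factor $k$ takes $O(n2^k k\log k)$ operations. A single wide subsystem, such as a board with a hundred chips, puts the computation out of reach. We know of no later improvement of this bound.

We prove three results for the same model and the same class of plans.

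- The optimal plan can be computed in $n\,2^{4k/5}k^{O(1)}=O(1.75^k n)$ operations (Theorem 1).
- A plan costing at most $1+\varepsilon$ times the optimum can be computed in $O(n\log k)+n\,2^{O(\varepsilon^{-1/3}\log^2(2/\varepsilon))}$ operations (Theorem 2). This is the main result. It holds for every tree and places no bound on the range of the costs or probabilities.
- For unbounded $k$ the problem is NP-hard, already at depth two. If the Satisfiability Hypothesis holds, no approximation scheme achieves an exponent smaller than $1/3$ (Theorem 3).

Section 2 recalls the model and writes the cost of a strategy as an integral. Section 3 gives the exact algorithm for one level. Sections 4 and 5 develop the approximation scheme for one level, and Section 6 carries both algorithms to hierarchies. Section 7 proves the lower bounds. Related work is discussed last.

## 2 THE REPAIR MODEL

A *flat* system has $k$ components. Component $j$ is broken with probability $p_j>0$, independently of the others, and we write $q_j=1-p_j$. It can be replaced at cost $c_j$. Alternatively, it can be inspected at cost $d_j$ and, if found broken, repaired at cost $H_j$. Put $h_j=H_jp_j$. As in [Srinivas, 1995], neither inspection nor repair costs more than replacement:

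$$0\le d_j\le c_j,\qquad 0\le h_j\le c_jp_j. \tag{1}$$

A *strategy* $T$ consists of an order and a *mode* for each component: $x_j=1$ for replacement and $x_j=0$ for inspection. Components are treated in order until the system works.

Let $w_j=c_j$ if $x_j=1$ and $w_j=d_j$ otherwise. Component $j$ is reached with probability $F_j=1-\prod q_i$, where the product is over $j$ and all later components. The expected cost is [Srinivas, 1995, Equation 10]

$$EC(T)=W(T)+R(T),\qquad W(T)=\sum_j w_jF_j,\qquad R(T)=\sum_{j:\,x_j=0}h_j. \tag{2}$$

Call $\rho_j=w_jq_j/p_j$ the *index* of $j$. For given modes, any order of nondecreasing index is optimal [Srinivas, 1995, Equation 9]. We identify a mode vector $x$ with such a sorted strategy. The two possible values of $\rho_j$ are

$$a_j=d_jq_j/p_j\qquad\text{and}\qquad b_j=c_jq_j/p_j .$$

A *hierarchical* system is a rooted tree with $n$ nodes, each having at most $k$ children, where $k\ge2$. Leaves fail independently, and an internal node is broken when one of its children is. Every node $v$ has costs $0\le d_v\le c_v$.

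A *plan* for a node known to be broken either replaces it or runs a strategy on its children. In the second case, a child that is inspected and found broken is repaired by its own plan. The optimal cost is $H_v=c_v$ at a leaf. Elsewhere it is

$$H_v=\min\{c_v,\ \min_T EC(T)/p_v\}, \tag{3}$$

where $p_v$ is the failure probability of $v$ and $T$ ranges over strategies for its children [Srinivas, 1995, Section 6.1].

By an *operation* we mean an arithmetic operation, a comparison, or the rounding of a number to an integer power of a given base. On rational input, counting bit operations multiplies our bounds by a polynomial in the input length and, where it occurs, $1/\varepsilon$.

### 2.1 THE COST AS AN INTEGRAL

Fix $x$. For $s\ge0$ define

$$y_j(s)=p_j\mathbf 1[s<\rho_j],\qquad Q_x(s)=\prod_j(1-y_j(s)).$$

The function $Q_x$ is nondecreasing. The mode of $j$ affects it only on $[a_j,b_j)$.

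Number the components in sorted order and put $F_{k+1}=0$. Since $1-F_j=q_j(1-F_{j+1})$, we have

$$w_j(1-F_j)=\rho_j(F_j-F_{j+1}).$$

Write $\rho_j=\int_0^\infty\mathbf 1[s<\rho_j]\,ds$ and sum over $j$. For each $s$, the differences $F_j-F_{j+1}$ with $\rho_j>s$ telescope to $1-Q_x(s)$. Hence

$$W(x)=\sum_jw_j-\int_0^\infty(1-Q_x(s))\,ds. \tag{4}$$

We also need a form without cancellation. For a set $A$ of components, let

$$G_s(A)=1-\prod_{j\in A}(1-y_j(s)),\qquad \Phi_s(A)=\sum_{j\in A}y_j(s)-G_s(A)\ \ge 0 .$$

For disjoint sets,

$$\Phi_s(A\cup B)=\Phi_s(A)+\Phi_s(B)+G_s(A)G_s(B). \tag{5}$$

As $\int y_j=w_jq_j$, Equation 4 becomes

$$W(x)=\sum_jw_jp_j+\int_0^\infty\Phi_s(\{1,\dots,k\})\,ds. \tag{6}$$

Throughout, $m(A)$ denotes $\sum_{j\in A}p_j$. We will use the inequality

$$1-\prod_{j\in A}q_j\ \ge\ 1-e^{-m(A)}\ \ge\ \tfrac12\min\{1,m(A)\}. \tag{7}$$

## 3 COMPUTING THE OPTIMAL STRATEGY

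Let $U=\max_jb_j$. By Equation 4, we must minimize $\int_0^UQ_x$ plus a sum of terms that each depend on a single mode. Let $\omega$ be the largest number of intervals $[a_j,b_j)$ with a common point. We give one method for small $\omega$ and another for large $\omega$.

### 3.1 SMALL OVERLAP

A component with $a_j=b_j$ can be decided on its own. For the others, sweep $s$ from $0$ to $U$. For each assignment of modes to the intervals containing $s$, keep the least cost accumulated so far.

At $a_j$, branch on $x_j$ and add its own term. At $b_j$, minimize over $x_j$ and discard it. At a shared endpoint, discard before branching. Between consecutive endpoints, the stored modes determine $Q_x$, so its integral can be added to each entry. This takes $2^\omega k^{O(1)}$ operations.

### 3.2 LARGE OVERLAP

Let $t=\lfloor\omega/4\rfloor\ge1$, and take $4t$ intervals containing a point $z$. Split them into equal lower and upper halves by $a_j$, and again by $b_j$. The two splits form a $2\times2$ table whose rows and columns each sum to $2t$. One diagonal therefore consists of sets $A$ and $B$ of the same size $u\ge t$. These sets lie on opposite sides of both splits.

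Enumerate the modes outside $A\cup B$, and consider one such assignment. Let $\pi_A$ be the product of $q_j$ over the replaced members of $A$, and define $\pi_B$ likewise. Of the two sets, take the one with the lower values of $a_j$, and let $z_0$ be its largest $a_j$. Define $z_1$ in the same way from the $b_j$. Then $z_0\le z<z_1$.

Now look at the factors that the two sets contribute to $Q_x(s)$.

- On $[0,z_0)$, the set with the higher $a_j$ contributes a constant.
- On $[z_0,z)$, the set with the lower $a_j$ contributes its product $\pi$.
- On $[z,z_1)$, the set with the higher $b_j$ contributes its product $\pi$.
- On $[z_1,U)$, the set with the lower $b_j$ contributes $1$.

The cost thus has the form

$$f(x_A)+g(x_B)+\pi_A(x_A)\,g'(x_B)+f'(x_A)\,\pi_B(x_B),$$

where each function can be evaluated in $k^{O(1)}$ operations. For fixed $x_A$, finding the best $x_B$ means minimizing a linear function over the $2^u$ points $(g,g',\pi_B)$ in three dimensions.

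For $N$ points in three dimensions, such queries take $O(\log N)$ operations each after $O(N\log N)$ preprocessing [Preparata & Hong, 1977; Dobkin & Kirkpatrick, 1990]. The total work is therefore

$$2^{k-2u}\,2^u\,k^{O(1)}\le 2^{k-\lfloor\omega/4\rfloor}k^{O(1)}.$$

Use the first method when $\omega\le\max\{3,4k/5\}$ and the second otherwise. This gives:

**Proposition 1.** *An optimal strategy for a flat system can be computed in $2^{4k/5}k^{O(1)}$ operations.*

## 4 A CONDITION FOR REPLACEMENT

We turn to approximation. Fix $0<\varepsilon\le1$ and set

$$K=\lceil4\varepsilon^{-1/3}\rceil,\qquad \delta=1/K,\qquad \eta=\delta^3\le\varepsilon/64,\qquad \beta=1+48\eta .$$

Every error will be charged to $W$ and none to $R$. This is what will keep errors from compounding in a hierarchy.

First we round the data. Round each $p_j$ down to a power of $1+\eta$. Multiply each nonzero $c_j$ and $d_j$ by $1+\eta$ and round it up to such a power. Leave $h_j$ unchanged. Equation 1 still holds.

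Each $F_j$ falls by a factor of at most $1+\eta$. To see this, retain each fault independently with probability $1/(1+\eta)$: a nonempty set of faults then stays nonempty with at least that probability. So for every strategy,

$$W_{\rm original}(T)\le W_{\rm rounded}(T)\le(1+\eta)^2W_{\rm original}(T). \tag{8}$$

We use the rounded data until the end of Section 5.

### 4.1 THE CONDITION

We fix some modes at once.

**(a)** If $d_j\le\eta c_j$, inspect $j$.

**(b)** Otherwise, if $c_j\le(1+\eta)d_j+h_j/\beta$, replace $j$.

Changing modes without changing the order leaves every $F_j$ as it was. In case (a), $h_j\le c_jp_j\le c_jF_j$ gives $\beta d_jF_j+h_j\le\beta(1+\eta)c_jF_j$. In case (b), $\beta c_jF_j\le\beta(1+\eta)d_jF_j+h_j$. Hence, if $T^1$ minimizes $\beta W+R$ among the strategies obeying (a) and (b), then

$$\beta W(T^1)+R(T^1)\le\beta(1+\eta)W(T)+R(T)\quad\text{for every }T. \tag{9}$$

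Call a component *open* if neither rule applies to it. Suppose $T^1$ replaces an open component $j$. Inspecting it in the same position is no better, so

$$(c_j-d_j)F_j\le h_j/\beta .$$

The right side is at most $c_jp_j$. Because $j$ is open, the right side is also less than $c_j-d_j-\eta d_j\le(1-\eta^2)(c_j-d_j)$, and $c_j>(1+\eta)d_j$. We obtain the condition

$$p_j\ \ge\ (1-d_j/c_j)F_j\ \ge\ \tfrac12\eta F_j,\qquad F_j\le1-\eta^2. \tag{10}$$

This limits how many components can be replaced. Number them in the order of $T^1$ and consider the odds $O_j=F_j/(1-F_j)$, which do not increase along the order. At a replaced open component,

$$O_{j+1}=\frac{F_j-p_j}{1-F_j}\le\frac{d_j}{c_j}\,O_j,\qquad p_j\le O_j\le 2\eta^{-3}p_j .$$

Take those replaced open components with $p_j\in[\eta^3\pi,\pi]$ and $c_j\ge(1+\sigma)d_j$. Their odds all lie in $[\eta^3\pi,2\eta^{-3}\pi]$, and drop by a factor of at least $1+\sigma$ from each one to the next. We have shown:

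**Lemma 1.** *For any $\pi>0$ and $0<\sigma\le1$, the strategy $T^1$ replaces at most*

$$Z(\sigma)=1+\lfloor\log_{1+\sigma}(2\eta^{-6})\rfloor=O(\sigma^{-1}\log K)$$

*open components with $\eta^3\pi\le p_j\le\pi$ and $c_j\ge(1+\sigma)d_j$.*

### 4.2 FIXING FURTHER MODES

Apply three more rules in turn to the components not yet fixed.

**(c)** If $q_j<\eta^2$, inspect $j$.

The remaining components have $0<a_j<b_j<a_j/\eta$. Divide them into *classes* according to the interval $[u,u/\eta)$ containing $b_j$, where $u$ is a power of $1/\eta$.

**(d)** In a class whose largest probability is $\pi$, inspect every $j$ with $p_j<\eta^3\pi$.

Say that remaining components have the same *type* if they agree in $p_j$, $c_j$ and $d_j$.

**(e)** In each type, inspect all but the $Z(\eta)$ components with the largest $h_j$.

We now modify $T^1$ to obey these rules. It already obeys (c), since Equation 10 gives $q_j\ge1-F_j\ge\eta^2$ for a replaced open component.

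For (d), fix a class with interval $[u,u/\eta)$, and a member $i$ with $p_i=\pi$. Let $D$ be the set of its members that are replaced in violation of the rule. If $j$ is the earliest member of $D$, Equation 10 gives $F_j\le2\eta^2\pi<1/2$. Equation 7 then gives $m(D)\le4\eta^2\pi$. Inspecting the members of $D$ in place does not increase $W$. It increases $R$ by at most

$$\sum_{j\in D}c_jp_j=\sum_{j\in D}\frac{b_jp_j^2}{q_j}\le\frac{u}{\eta}\cdot\frac{\eta^3\pi}{q_i}\cdot4\eta^2\pi=\frac{4\eta^4u\pi^2}{q_i}.$$

The term of $i$ in $W(T^1)$ is at least $d_i\pi\ge\eta u\pi^2/q_i$. Summing over classes, $R$ increases by at most $\eta W(T^1)$.

For (e), Lemma 1 shows that at most $Z(\eta)$ members of each type are replaced. Permute the members of a type among their positions, keeping the mode of each position, so that those with the largest $h_j$ are the replaced ones. This leaves $W$ unchanged and does not increase $R$.

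Let $x^\circ$ be the resulting mode vector. Sorting can only lower $W$. Since $\beta-\eta=1+47\eta$, Equation 9 gives

$$(1+47\eta)W(x^\circ)+R(x^\circ)\le\beta(1+\eta)W(T)+R(T)\quad\text{for every }T. \tag{11}$$

Call a component *free* if none of (a)–(e) fixes it. The free members of a class have $p_j\in[\eta^3\pi,\pi]$, $c_j\in[\eta^3u\pi,\eta^{-3}u\pi]$ and $d_j\in[\eta c_j,c_j]$. They therefore fall into $O((\eta^{-1}\log K)^3)$ types. So there is a number $\Gamma=K^{O(1)}$ such that any three classes together have at most $\Gamma$ free members.

A free component is *short* if $c_j\le(1+\delta)d_j$ and *long* otherwise. A *window* is an interval $J=[r,(1+\delta)r)$ with $r$ a power of $1+\delta$. A free component *meets* $J$ if $[a_j,b_j]$ intersects $J$. In that case $r\le b_j<r/\eta^2$, so the components meeting $J$ come from at most three classes.

Call $x$ *sparse* if it obeys (a)–(e) and each window is met by at most $3Z(\delta)$ replaced long components. Lemma 1 with $\sigma=\delta$ now completes the proof of:

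**Lemma 2.** *At most $\Gamma$ free components meet any window. There is a sparse $x^\circ$ satisfying Equation 11.*

## 5 COMPUTING A NEARLY OPTIMAL STRATEGY

A sweep can afford to remember the $O(K\log K)$ replaced long components that meet a window. It cannot afford to remember the short ones, so we summarize them by $O(K)$ numbers.

### 5.1 AVERAGING THE SHORT COMPONENTS

Let $A_J$ be the set of short components meeting $J=[r,(1+\delta)r)$. A short component meets at most two windows.

For each $j\in A_J$, put a weight $p_j$ at both $a_j$ and $b_j$. Move through $J$ from the left, and cut at each point where the weight met since the previous cut first exceeds $\delta m(A_J)$. This makes fewer than $2K$ cuts. Also cut $J$ into $K$ equal parts. We obtain at most $3K$ open *cells*. Each has length at most $\delta^2r$ and contains weight at most $\delta m(A_J)$. The cells do not depend on $x$.

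On each cell of $J$, replace $y_j$ by its average over the cell, for every $j\in A_J$. Let $\overline W(x)$ be the right side of Equation 6 after this has been done in all windows. Averaging preserves $\int y_j$, so we only need to bound the change in $\int\prod_j(1-y_j)$.

Fix a cell $C$, and let $Q^-$ and $Q^+$ be the limits of $Q_x$ at its left and right ends, taken from inside. Only components $j\in A_J$ with $\rho_j\in C$ are affected. Average them one at a time. The step for $j$ changes the integral by

$$\int_C(y_j-\bar y_j)\,Y\,ds,$$

where $\bar y_j$ is the average and $Y$ is the product of the other factors in their current form.

Each factor, averaged or not, lies between its original limits at the two ends of $C$. The omitted factor $1-y_j$ is at most $1$ at the left end and equals $1$ at the right end. Hence $Q^-\le Y\le Q^+$. The function $y_j-\bar y_j$ has integral zero and absolute value at most $p_j$. So the step changes the integral by at most $|C|\,p_j(Q^+-Q^-)$ in absolute value.

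Let $B_J=A_J\cup\{j:\rho_j\in J\}$ and $m=m(B_J)$. Over the cells of $J$, the differences $Q^+-Q^-$ sum to at most $\min\{1,m\}$. The total change in $J$ is therefore at most

$$\delta^2r\cdot\delta m\cdot\min\{1,m\}=\eta\,r\,m\min\{1,m\}. \tag{12}$$

We compare this with the cost of $B_J$. Each member has $\rho_j\ge r/(1+\delta)$, so $w_j\ge\rho_jp_j\ge rp_j/2$. Let $m_j$ be the sum of $p_i$ over $j$ and the later members of $B_J$. By Equation 7, $F_j\ge\frac{m_j}{2m}\min\{1,m\}$. Since $\sum_{j\in B_J}p_jm_j\ge m^2/2$,

$$\sum_{j\in B_J}w_jF_j\ge\tfrac18\,r\,m\min\{1,m\}. \tag{13}$$

Every component belongs to at most two sets $B_J$. Summing Equations 12 and 13 over the windows gives:

**Lemma 3.** *For every $x$ obeying (a)–(e), $|\overline W(x)-W(x)|\le16\eta W(x)$.*

### 5.2 THE SWEEP

In this subsection $G_s$ and $\Phi_s$ are formed from the averaged functions. Call a window *active* if a free component meets it. Outside the active windows, the integrand does not depend on the free modes. A free component meets $O(K\log K)$ windows, so $O(kK\log K)$ windows are active.

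Visit the active windows from left to right. In window $J$, choose the modes of the free components with $a_j\in J$, one at a time in a fixed order. Then *close* $J$. By that point every component meeting $J$ has received its mode.

Consider a cell $C$ of $J$. Let $\bar y_1,\bar y_2,\dots$ be the averages on $C$ for the members of $A_J$, in the order in which their modes are chosen. Define

$$g_0=0,\qquad g_t=\bar y_t+(1-\bar y_t)g_{t-1}.$$

The last value, $g_{\rm end}$, equals $G_s(A_J)$ on $C$. Write $A_J^c$ for the set of all other components. By Equation 5, the contribution of $C$ to $\overline W$ is

$$|C|\sum_t\bar y_tg_{t-1}+\int_C\big[\Phi_s(A_J^c)+g_{\rm end}\,G_s(A_J^c)\big]\,ds. \tag{14}$$

On $J$, the functions $\Phi_s(A_J^c)$ and $G_s(A_J^c)$ depend on the free modes only through the set of replaced long components meeting $J$.

For each cell we keep a *register* $\hat g$. It follows the recurrence for $g_t$, except that each nonzero result is rounded up to a power of $1+\eta/\Gamma$. There are at most $\Gamma$ updates, so by induction

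$$g_t\le\hat g_t\le(1+\eta/\Gamma)^tg_t\le(1+2\eta)g_t .$$

Let $\widehat W$ be $\overline W$ with $\hat g$ in place of $g$ in Equation 14. All terms are nonnegative, so $\overline W\le\widehat W\le(1+2\eta)\overline W$. With Lemma 3,

$$(1-16\eta)W(x)\le\widehat W(x)\le(1+19\eta)W(x). \tag{15}$$

We can minimize $\widehat W/(1-16\eta)+R$ exactly over sparse vectors by dynamic programming. While in window $J$, the state consists of:

- the list of replaced long components, among those chosen so far, that meet $J$;
- the registers for the cells of $J$ and of the window immediately after it.

A transition is forbidden if it makes the list longer than $3Z(\delta)$. Choosing $x_j$ contributes $w_jp_j$ to $\widehat W$ and $(1-x_j)h_j$ to $R$. If $j$ is short, the choice also contributes its terms in the sum in Equation 14 and updates the registers. If $j$ is long and replaced, it joins the list.

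Closing $J$ contributes the integrals in Equation 14. We then discard the registers of $J$ and the list entries that do not meet the next active window. Each contribution is determined by the state and the current choice, and complete paths correspond exactly to sparse vectors.

It remains to count the states. A nonzero register lies between $y$ and $2\Gamma y$, where $y$ is the largest average entered so far. For a given cell there are at most $2\Gamma$ candidates for $y$. A register thus has $K^{O(1)}$ possible values. There are at most $6K$ registers, so the number of states at each step is at most

$$(\Gamma+1)^{3Z(\delta)}K^{O(K)}=2^{O(K\log^2K)}.$$

One sort and one pass compute the step functions $\sum y_j$ and $\prod(1-y_j)$ with all free components inspected. The integrand in Equation 14 is obtained from these by correcting or removing at most $\Gamma$ terms and nonzero factors. Closing $J$ from one state therefore takes $(1+k_J)K^{O(1)}$ operations, where $k_J$ counts the fixed components with index in $J$. Since $\sum_J k_J\le k$, the whole computation takes $O(k\log k)+k\,2^{O(K\log^2K)}$ operations.

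Let $\hat x$ be the minimizer found. For $\eta\le1/64$ we have $(1+19\eta)/(1-16\eta)\le1+47\eta$. Equations 15 and 11 then give, for every $T$,

$$W(\hat x)+R(\hat x)\le(1+47\eta)W(x^\circ)+R(x^\circ)\le\beta(1+\eta)W(T)+R(T).$$

Use the same modes and order with the original data. By Equation 8, the factor on $W(T)$ becomes $\beta(1+\eta)^3\le1+55\eta\le1+\varepsilon$. We have proved:

**Proposition 2.** *For a flat system and $0<\varepsilon\le1$, one can compute in $O(k\log k)+k\,2^{O(\varepsilon^{-1/3}\log^2(2/\varepsilon))}$ operations a strategy $\widehat T$ such that*

$$EC(\widehat T)\le(1+\varepsilon)W(T)+R(T)\quad\text{for every strategy }T.$$

## 6 HIERARCHICAL SYSTEMS

Evaluating Equation 3 from the leaves upward with Proposition 1 gives the exact result.

**Theorem 1.** *For a hierarchical system as in Section 2, with $n$ nodes and branching factor at most $k$, an optimal plan can be computed in $n\,2^{4k/5}k^{O(1)}=O(1.75^kn)$ operations.*

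Now use Proposition 2 instead, with the same $\varepsilon$ at every node. Let $\widehat H_v$ be the true expected cost of the plan built for $v$, given that $v$ is broken. At a leaf, $\widehat H_v=c_v$. At an internal node, run the flat algorithm on the children with $h_j=\widehat H_jp_j$. Keep the resulting strategy $\widehat T$ or replace $v$, whichever is cheaper. This ensures $\widehat H_v\le c_v$, so Equation 1 holds at the parent.

Suppose that $\widehat H_j\le(1+\varepsilon)H_j$ for every child $j$. Let $T^*$ be an optimal strategy for the true values $H_j$. By Proposition 2,

$$EC(\widehat T)\le(1+\varepsilon)W(T^*)+\sum_{j:\,x^*_j=0}\widehat H_jp_j\le(1+\varepsilon)\Big[W(T^*)+\sum_{j:\,x^*_j=0}H_jp_j\Big].$$

Equation 3 gives $\widehat H_v\le(1+\varepsilon)H_v$. The error therefore does not grow with the depth. The numbers passed upward stay of polynomial length, since $p_v$ and $p_v\widehat H_v$ are multilinear in the input with integer coefficients. Finally, the numbers of children sum to $n-1$.

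**Theorem 2.** *For a hierarchical system as in Section 2, of any depth, and any $0<\varepsilon\le1$, a plan costing at most $1+\varepsilon$ times the optimal plan can be computed in*

$$O(n\log k)+n\,2^{O(\varepsilon^{-1/3}\log^2(2/\varepsilon))}$$

*operations.*

## 7 LOWER BOUNDS

### 7.1 ENCODING INDEPENDENT SETS

Take a graph $(V,E)$ with no isolated vertices, and let $\alpha$ be the size of its largest independent set. Put $N=5|E|$ and $M=|V|+|E|\le N$. Number the vertices $1,\dots,|V|$ and the edges $|V|+1,\dots,M$.

We create the following components, each with an interval $[l_j,r_j)$ and an integer weight $\tau_j$. The weights sum to $N$.

| One component for each | Interval | Weight |
|---|---|---|
| vertex $v$ | $[0,v)$ | $\deg v$ |
| edge $e$ | $[0,e)$ | $1$ |
| incident pair $(v,e)$ | $[v,e)$ | $1$ |

For $1\le g\le M+1$, define the integer

$$D_g(x)=\sum_{j:\,l_j<g\le r_j}\tau_jx_j-|\{e\in E:e\ge g\}|.$$

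Note that $D_{M+1}=0$. At a vertex $v$ and at an edge $e=\{u,v\}$, the equation $D_g=D_{g+1}$ reads, respectively,

$$(\deg v)\,x_v=\sum_{e\ni v}x_{ve},\qquad x_{ue}+x_{ve}+x_e=1. \tag{16}$$

The indicator of any independent set extends to a solution of all these equations, and then every $D_g$ is zero.

Conversely, let $z(x)$ be the number of nonzero $D_g$. At most $2z(x)$ of the equations fail. From $\{v:x_v=1\}$, delete each vertex whose equation fails and one end of each edge whose equation fails. If two adjacent vertices survived, we would have $x_{ue}=x_{ve}=1$. Their edge equation would then fail, and one of them would have been deleted. The survivors are thus independent, and

$$\sum_{v\in V}x_v-2z(x)\le\alpha. \tag{17}$$

We now choose probabilities and costs that penalize nonzero $D_g$. Set

$$\theta=1-\frac1{2N},\qquad \lambda=\frac{\theta^{-1}-\theta}{2},\qquad \mu=\frac{(1-\theta)^2}{8\theta}\ge\frac1{32N^2},\qquad S=4N^2.$$

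The function $\psi(D)=\theta^D-1+\lambda D$ is convex, with $\psi(0)=0$ and $\psi(1)=\psi(-1)=4\mu$. So $\psi(D)\ge4\mu$ at every nonzero integer. For $1\le g\le M$, let

$$\xi_g=\theta^{\,t_g},\qquad t_g=\sum_{j:\,l_j\ge g}\tau_j+|\{e\in E:e\ge g\}| .$$

Since $t_g\le3|E|\le N$, we have $1/2\le\xi_g\le1$. Define a flat system by

$$q_j=\theta^{\tau_j},\qquad d_j=(S+l_j)\frac{p_j}{q_j},\qquad c_j=(S+r_j)\frac{p_j}{q_j},$$

$$h_j=c_j-d_j-\lambda\tau_j\sum_{l_j<g\le r_j}\xi_g+\mu\,\mathbf 1[j\in V].$$

These are rationals computable in polynomial time.

We check Equation 1. Clearly $0\le d_j\le c_j$. From $\psi(-\tau_j)\ge0$ we get $p_j/q_j\ge\lambda\tau_j$, and hence $h_j\ge0$. From $p_j\ge1/(2N)\ge\mu$ we get

$$h_j\le 2Np_j/q_j\le Sp_j^2/q_j\le c_jp_j .$$

Here $a_j=S+l_j$ and $b_j=S+r_j$. On $[S+g-1,S+g)$ we therefore have $Q_x=\xi_g\theta^{D_g}$. Outside $[S,S+M)$, $Q_x$ does not depend on $x$. The other variable terms in Equations 2 and 4 are $\sum_jx_j(c_j-d_j-h_j)$. Up to a constant, they equal $\lambda\sum_g\xi_gD_g-\mu\sum_vx_v$. Thus

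$$EC(x)=C_0+\sum_{g=1}^M\xi_g\psi(D_g(x))-\mu\sum_{v\in V}x_v,$$

where $C_0$ is computable in polynomial time.

The middle term is at least $2\mu z(x)$. By Equation 17, $EC(x)\ge C_0-\mu\alpha$, and a largest independent set attains this value. Also, $q_j\ge1/2$ and $p_j\le\tau_j/(2N)$ give $\sum_jc_j\le S+N\le5N^2$. Hence

$$\min_TEC(T)=C_0-\mu\alpha\le5N^2. \tag{18}$$

So the cost of any $(1+\varepsilon)$-approximate strategy yields a number between $\alpha-160N^4\varepsilon$ and $\alpha$.

This flat system is also realized by a hierarchy of depth two. Give each component $j$ one leaf child, with failure probability $p_j$ and both costs equal to $h_j/p_j$. Give the root a replacement cost too large to be useful.

### 7.2 THE DEPENDENCE ON THE ACCURACY

Computing $\alpha$ is NP-hard, and $\varepsilon=1/(320N^4)$ determines it exactly. For a sharper conclusion we use the *Satisfiability Hypothesis* of [Stearns & Hunt, 1990]. It states that, for every constant $\zeta<1$, satisfiability of CNF formulas of length $L$ cannot be decided in deterministic time $O(2^{L^\zeta})$. It is weaker than the Exponential Time Hypothesis, whose refutation has recently been announced and which we do not assume; see [MIT Hardness Group *et al*, 2026].

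We need the nearly linear PCP theorem of [Dinur, 2007], combined with the occurrence reduction of [Papadimitriou & Yannakakis, 1991]. Together they give a constant $\gamma>0$ and a polynomial time map with these properties:

- A CNF formula of length $L$ is mapped to one with $t\le L(\log L)^{O(1)}$ clauses, each of three literals (repetitions allowed), in which each variable occurs $O(1)$ times.
- Satisfiable formulas are mapped to satisfiable formulas.
- For an unsatisfiable input, no assignment satisfies more than $(1-\gamma)t$ of the new clauses.

Form the usual graph, with a triangle for each clause and an edge between every two contradictory literal occurrences. It has $N=\Theta(t)$. In the satisfiable case $\alpha=t$, and otherwise $\alpha\le(1-\gamma)t$. By Section 7.1, the accuracy

$$\varepsilon=\frac{\gamma t}{320N^4}=\Theta(t^{-3})$$

distinguishes the two cases. A scheme running in time $2^{O(\varepsilon^{-\sigma})}$ times a polynomial would therefore decide satisfiability in time $2^{L^{3\sigma+o(1)}}$. We conclude:

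**Theorem 3.** *The following hold for flat systems satisfying Equation 1, and for hierarchical systems of depth two with unbounded branching.*

1. *Computing an optimal strategy or plan is NP-hard. Unless P = NP, no $(1+\varepsilon)$-approximation scheme runs in time polynomial in the input length and $1/\varepsilon$.*
2. *Assume the Satisfiability Hypothesis, and fix $0<\sigma<1/3$. No deterministic $(1+\varepsilon)$-approximation scheme runs in time $2^{O(\varepsilon^{-\sigma})}$ times a polynomial in the input length.*

## 8 DISCUSSION

The model, the sorting rule and the bottom-up recursion are taken from [Srinivas, 1995], which builds on the single-fault rule of [Kalagnanam & Henrion, 1988]. Our contribution is the treatment of the choice between inspection and replacement, which that paper settles by enumeration.

[Heckerman *et al*, 1995] select repairs and observations myopically in a Bayesian network. [Vomlelová, 2003] proves NP-hardness for several troubleshooting models. [Lín, 2014] proves hardness of approximation with dependent faults, dependent actions, general questions, or acyclic graphs of cost clusters. Theorem 3 uses none of these features: faults are independent, and each inspection reveals the state of one component. [Segev & Shaposhnik, 2022] give an approximation scheme for batch testing of series systems. There the goal is to learn whether the system works, and the process ends at the first fault found.

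Read backwards, a repair order is a single-machine schedule with processing times $-\ln q_j$ and discounted completion costs, as in [Rothkopf, 1966]. Choosing modes resembles the problem of controllable processing times posed by [Vickson, 1980]. [Wan *et al*, 2001] prove that problem NP-hard, and [Janiak *et al*, 2005] give fully polynomial schemes for the version that reduces to a positive half-product. Theorem 3 excludes such schemes here unless P = NP.

Several of our tools have precedents. Equation 6 is a discounted counterpart of the integral over Smith ratios in [Cole *et al*, 2011]. Listing two groups of variables separately, as in Section 3.2, goes back to [Horowitz & Sahni, 1974]. Rounding to shrink a dynamic program goes back to [Ibarra & Kim, 1975]. Independent sets were encoded by weighted intervals, for unsplittable flow on a path, in [Bonsma *et al*, 2014].

The cube root comes from the fact that repair never costs more than replacement. By Lemma 1, few components with $c_j/d_j>1+\delta$ need be replaced near any index value. All other undecided components act within windows of relative length $\delta$. Dividing such a window into $O(1/\delta)$ cells leaves a relative error of order $\delta^3$.

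### 8.1 REMAINING QUESTIONS

The algorithms have not been implemented, and the constants in Theorem 2 are large. Our conditional lower bound matches the exponent $1/3$ but says nothing about the logarithmic factor. It also uses components with $H_j<c_j$, so it does not cover hierarchies of depth one, where $H_j=c_j$. Finally, optimality throughout is relative to the plans of Section 2, which finish repairing a subsystem before leaving it. Policies that move freely between subsystems would need a separate analysis.
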